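# The Exact Complexity of Variance Reduction under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction keeps its $O(\epsilon^{-3})$ complexity under $(L_0,L_1)$-smoothness, which suggests that curvature at large gradients costs nothing. We show that this fails for faster growth, and we determine the cost. Suppose the local smoothness of the stochastic gradients is at most $\ell(\|\nabla F\|)$, where $\ell$ is any nondecreasing function of at most quadratic growth. For variance $\sigma^2$ and initial gap $\Delta$, and under a mild smallness condition on $\epsilon$, the minimax complexity of finding an $\epsilon$-stationary point is
$$\Theta\left(\frac{\sigma^2}{\epsilon^2}\Big(1+\frac{\Delta}{\Lambda}\Big)\right),\qquad \Lambda=\min_{\epsilon\le g\le\sigma}\left\{\int_\epsilon^g\frac{u\,du}{\ell(u)}+\frac{\sigma g}{\ell(g)}\right\}.$$
The constants are universal. Among the laws $\ell(u)=L_0+L_1u^\rho$, the case $\rho=1$ is the last one in which variance reduction always retains its full advantage over SGD. At $\rho=2$ the advantage can shrink to exactly one logarithm. A single algorithm attains the upper bound without knowing $\ell$. The lower bound holds for all randomized algorithms, even under almost sure smoothness and bounded noise.

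## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_{\Xi}[f(x,\Xi)],\tag{1}$$
without convexity. The goal is a point with $\|\nabla F(x)\|\le\epsilon$. For $L$-smooth objectives, SGD uses $O(\Delta L\sigma^2\epsilon^{-4})$ stochastic gradients. If the stochastic gradients are themselves smooth, variance reduction saves a factor $\sigma/\epsilon$ (Fang et al., 2018; Cutkosky and Orabona, 2019). This is optimal under mean-squared smoothness (Arjevani et al., 2023).

Zhang et al. (2020) proposed letting the smoothness grow as $L_0+L_1\|\nabla F\|$, and Li et al. (2023a) allowed a general law $\ell(\|\nabla F\|)$. For linear growth, Reisizadeh et al. (2023), Chen et al. (2023) and Liu, Jagabathula and Zhou (2023) recovered the $\epsilon^{-3}$ rate. The last of these papers is our starting point. It treats an almost sure and an expected form of the assumptions, with the smoothness of each sample controlled by the population gradient.

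Behind these results is the question of whether generalized smoothness is ever harder than ordinary smoothness with constant $\ell(\epsilon)$. For exact gradients it is not, up to quadratic growth (Tyurin, 2025; see also Lemma 4.1). Up to logarithms, the same is true of minibatch SGD. One would therefore guess that variance reduction costs $\Delta\ell(\epsilon)\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2}$.

This guess is false. A short steep stretch of the landscape is easy to descend, but it can change the noise completely and make an accurate gradient estimate useless. The quantity $\Lambda$ is the smallest drop in $F$ over which this can happen. Each such drop forces the algorithm to pay for a new estimate.

### 1.1 Our Contributions

We determine the minimax complexity for every growth law up to quadratic, with no logarithmic gap. It is the same under the almost sure and the expected assumptions. For $\ell(u)=L_0+L_1u^\rho$, it is $\sigma^2\epsilon^{-2}+\Delta L_0\sigma\epsilon^{-3}$ plus the term below.

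| Growth | Additional term | Its order when $L_1\epsilon^\rho=L_0$ |
|---|---|---|
| $0\le\rho\le1$ | $\Delta L_1\sigma/\epsilon^{3-\rho}$ | $\Delta L_0\sigma/\epsilon^3$ |
| $1<\rho<2$ | $\Delta L_1\sigma^\rho/\epsilon^2$ | $\Delta L_0\sigma^\rho/\epsilon^{2+\rho}$ |
| $\rho=2$ | $\Delta L_1\sigma^2\big/\big(\epsilon^2\ln(e+\sigma\sqrt{L_1/L_0})\big)$ | $\Delta L_0\sigma^2\big/\big(\epsilon^4\ln(\sigma/\epsilon)\big)$ |

In the last column, every class has $\ell(\epsilon)=2L_0$. Their complexities nevertheless run from the variance-reduced rate to within a logarithm of the SGD rate.

The optimal algorithm needs no information about $\ell$. It uses sampled losses as well as gradients. We also give a gradient-only method with a high-probability guarantee, which allows affine noise and is optimal up to logarithms under bounded variance.

### 1.2 Related Work

**Generalized smoothness:** With bounded variance and batch size one, the expected bound of Liu, Jagabathula and Zhou (2023) has leading term $(\Delta L_0\sigma+\Delta L_1\sigma^2+\sigma^3)\epsilon^{-3}$. Their optimality claim concerns the exponent of $\epsilon$. For superlinear growth, Li et al. (2023a) and Tyurin (2025) analyze GD and SGD. Li et al. (2023b) obtain an $O(\epsilon^{-3})$ rate for variance-reduced Adam with subquadratic growth and bounded noise, without a matching lower bound in the growth parameters.

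**Lower bounds:** Chains of hidden directions come from Carmon et al. (2020) and Arjevani et al. (2023). Liang and Luo (2026) give the tight $(L_0,L_1)$ bound when the samples need not be smooth. It depends on the growth law only through $\ell(\epsilon)$. We spread a weak trace of each hidden direction over all samples, an idea that Peng, Tang and Jia (2026) used for individually smooth finite sums. The new part of our construction is a landscape that alternates between two gradient scales and narrows at every steep stretch.

**Algorithmic ingredients:** Our recursive estimator is that of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Steps proportional to $m/\|m\|^2$ have the form of Polyak's step and also occur in the clipping rule of Reisizadeh et al. (2023). The acceptance test follows stochastic line search (Paquette and Scheinberg, 2020).

## 2 Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean norm and $[P]=\{1,\dots,P\}$. The letters $c,C$ denote positive universal constants. We write $\operatorname{Lip}G(z)$ for the limit of the Lipschitz constants of $G$ on balls shrinking to $z$. Throughout, $\nu:=\sigma/\epsilon\ge8$.

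### 2.1 Growth Laws

**Definition 2.1.** A *growth law* is a continuous nondecreasing function $\ell:[0,\infty)\to(0,\infty)$ such that $u^2/\ell(u)$ is nondecreasing.

In particular, $\ell(ku)\le k^2\ell(u)$ for $k\ge1$. Put $I(u)=\int_\epsilon^{\max\{u,\epsilon\}}v\,dv/\ell(v)$ and
$$\Lambda=\min_{\epsilon\le g\le\sigma}\Big\{I(g)+\frac{\sigma g}{\ell(g)}\Big\},\qquad \Lambda'=\min_{\epsilon\le g\le\sigma}\frac{\sigma g}{\ell(g)}.$$

To interpret $\Lambda$, follow the gradient flow. At slope $g$, the objective falls at rate $g$ per unit length, while the noise can change at rate $\ell(g)$. Changing the noise by $\sigma$ thus takes a drop of $\sigma g/\ell(g)$. Reaching slope $g$ from slope $\epsilon$ takes a drop of $I(g)$.

**Lemma 2.2.**

(a) $I(u)\le\frac{u^2}{\ell(u)}\ln\frac u\epsilon$ for $u\ge\epsilon$.

(b) $\Lambda\le I(u)+\sigma u/\ell(u)$ for all $u\ge\epsilon$.

(c) $\epsilon^2/\ell(\epsilon)\le\Lambda'\le\Lambda\le(1+\ln\nu)\Lambda'$.

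(d) Replacing $\epsilon$ by $\epsilon/k$, with $k\ge1$, divides $\Lambda$ by at most $k$.

### 2.2 Problem Setup

The functions $F$ and $f(\cdot,\Xi)$ are continuously differentiable. We use the following assumptions.

**1. Bounded gap:** $F(x_1)-\inf F\le\Delta$.

**2. Unbiased gradients:** $\mathbb E\nabla f(x,\Xi)=\nabla F(x)$ for all $x$.

**3A. Almost sure $\ell$-smoothness:** for all $x$,
$$\limsup_{y\to x}\frac{\operatorname{ess\,sup}_\Xi\|\nabla f(y,\Xi)-\nabla f(x,\Xi)\|}{\|y-x\|}\le\ell(\|\nabla F(x)\|).$$

**3B. Expected $\ell$-smoothness:** the same inequality holds with the root mean square in place of the essential supremum.

**4A. Bounded noise:** $\|\nabla f(x,\Xi)-\nabla F(x)\|\le\sigma$ almost surely, for all $x$.

**4B. Bounded variance:** $\mathbb E\|\nabla f(x,\Xi)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.

For $\ell(u)=L_0+L_1u$, Grönwall's inequality shows that 3A and 3B agree with the corresponding assumptions of Liu, Jagabathula and Zhou (2023), up to a factor of two in $(L_0,L_1)$.

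Let $\Xi_1,\Xi_2,\dots$ be independent samples. An oracle call names a point $x$ and an index $i$, and returns $f(x,\Xi_i)$ and $\nabla f(x,\Xi_i)$. Samples may be reused freely.

Let $Q_A$ be the least number of calls with which, in every dimension, some randomized algorithm finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying 1, 2, 3A and 4A. Define $Q_B$ in the same way with 3B and 4B. Then $Q_A\le Q_B$.

## 3 Algorithm and Results

### 3.1 Descent at a Prescribed Rate

Set
$$C_0=10^5,\qquad J=\lceil\log_2\nu\rceil,\qquad Z=\sum_{i=0}^J(1+i),\qquad n_i=\lceil C_0\nu^22^{-i}\rceil.$$
Every average below uses fresh samples. The basic routine tries to lower $F$ by about $D$, in $n_0$ equal installments.

> **Algorithm 1: Descend$(x,D)$**
>
> Let $m$ be the average of $n_0$ stochastic gradients at $x$. Repeat $n_0$ times:
>
> 1. If $\|m\|\le2\epsilon$, return $x$.
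> 2. Set $x'=x-\frac{D}{n_0}\frac{m}{\|m\|^2}$ and draw one fresh sample $\Xi$.
> 3. Set $m\leftarrow m+\nabla f(x',\Xi)-\nabla f(x,\Xi)$ and $x\leftarrow x'$.
>
> Return $x$.

Under superlinear growth, one wrong step can increase $F$ by an arbitrary amount. The main algorithm therefore tests each proposed move. It also mixes in cheaper proposals that suit steep regions.

> **Algorithm 2** (input: $x_1,\Delta,\sigma,\epsilon$)
>
> For each phase $k=0,1,2,\dots$, set $D=2^{-k}\Delta$, $D_i=D/(1+i)$ and $T=3000\,Z\,2^k$. Start again from $x_1$, and for $t=1,\dots,T$:
>
> 1. Draw $i\in\{0,\dots,J\}$ with probability $(1+i)/Z$.
> 2. If $i=0$, set $z=\mathrm{Descend}(x_t,D)$. Otherwise let $m$ be the average of $n_i$ stochastic gradients at $x_t$. Set $z=x_t-D_im/\|m\|^2$ if $\|m\|\ge2^{i-2}\epsilon$, and $z=x_t$ if not.
> 3. Average $f(z,\Xi)-f(x_t,\Xi)$ over $n_i$ samples. Set $x_{t+1}=z$ if the average is at most $-D_i/6$, and $x_{t+1}=x_t$ if not.
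>
> To end the phase, draw $t$ uniformly from $[T]$ and set $\hat x=\mathrm{Descend}(x_t,D)$. Return $\hat x$ if the average of $2^kn_0$ stochastic gradients at $\hat x$ has norm at most $4\epsilon$.

### 3.2 Convergence Guarantee and Optimality

**Theorem 3.1.** Let $\ell$ be any growth law, and suppose Assumptions 1, 2, 3B and 4B hold. Algorithm 2 makes $O(\nu^2(1+\Delta/\Lambda))$ calls in expectation. Its output satisfies $\|\nabla F(\hat x)\|\le5\epsilon$ with probability at least $0.99$.

**Theorem 3.2.** For every growth law and every $\Delta\ge2\epsilon^2/\ell(0)$,
$$Q_A\ge c\,\nu^2\left(1+\frac{\Delta}{\Lambda+\epsilon^2/\ell(0)}\right).$$

Together these give the main result.

**Corollary 3.3.** If $\Delta\ge2\epsilon^2/\ell(0)$ and $\epsilon^2\le2\ell(0)\Lambda$, then both $Q_A$ and $Q_B$ are
$$\Theta\left(\frac{\sigma^2}{\epsilon^2}\Big(1+\frac\Delta\Lambda\Big)\right).$$

By Lemma 2.2(c), the second condition holds whenever $\ell(\epsilon)\le2\ell(0)$. In particular, both conditions hold for all sufficiently small $\epsilon$.

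**Corollary 3.4.** Let $\ell(u)=L_0+L_1u^\rho$ with $0\le\rho\le2$. Suppose $\Delta\ge2\epsilon^2/L_0$ and $L_1\epsilon^\rho\le L_0\nu^{\min\{1,2-\rho\}}$. Then $Q_A$ and $Q_B$ have the order given in Section 1.1, with constants depending only on $\rho$.

For $1<\rho<2$, the term $\Delta L_1\sigma^\rho\epsilon^{-2}$ exceeds the $L_1$ term of the natural guess by a factor $\nu^{\rho-1}$. It dominates the $L_0$ term when $\epsilon\ge L_0/(L_1\sigma^{\rho-1})$. Below that accuracy, the classical $\epsilon^{-3}$ term takes over.

The next theorem shows that access to losses affects the answer only by logarithms.

**Theorem 3.5.** Suppose Assumptions 1, 2 and 3B hold, and the variance at $x$ is at most $\sigma^2+\sigma_1^2\|\nabla F(x)\|^2$. Given these parameters, $\Lambda'$ and $\delta\in(0,1)$, a method using only gradients finds a $3\epsilon$-stationary point with probability at least $1-\delta$ in
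$$O\left((1+\sigma_1^2)\,\nu^2\Big(1+\frac{\Delta}{\Lambda'}\Big)\ln\frac{2+\Delta/\Lambda'}{\delta}\right)$$
calls.

## 4 Theoretical Analysis

This section states the lemmas and describes the hard instance. The theorems are proved in Appendix B and the lemmas in Appendix C.

### 4.1 Towards the Upper Bound

Here Assumptions 1, 2, 3B and 4B hold, although the first lemma does not use 4B. It says that $I(\|\nabla F\|)$ can rise only about as fast as $F$ falls.

**Lemma 4.1.** Let $u=\|\nabla F(x)\|>0$, $\|m-\nabla F(x)\|\le u/4$ and $0<\alpha\le u^2/(32\ell(u))$. Then $x'=x-\alpha m/\|m\|^2$ satisfies
$$F(x')\le F(x)-\frac\alpha3,\qquad I(\|\nabla F(x')\|)\le I(u)+7\alpha,$$
$$\big(\mathbb E\|\nabla f(x',\Xi)-\nabla f(x,\Xi)\|^2\big)^{1/2}\le\frac{6\alpha\ell(u)}u.$$

So a descent by a small fraction of $\Lambda$, started at a moderate slope, never reaches slopes at which the noise changes quickly.

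**Lemma 4.2.** Let $D\le\Lambda/128$ and $I(\|\nabla F(x)\|)\le\Lambda/4$. With probability at least $0.9$, the point $z=\mathrm{Descend}(x,D)$ satisfies $\|\nabla F(z)\|\le3\epsilon$ or $F(z)\le F(x)-D/3$.

Call $x$ *good* if $\mathrm{Descend}(x,D)$ is $3\epsilon$-stationary with probability at least $0.8$.

**Lemma 4.3.** In a phase with $D\le\Lambda/128$,
$$\mathbb E[F(x_{t+1})-F(x_t)\mid x_t]\le\frac{48D}{C_0Z}-\frac{D}{60Z}\mathbf 1[x_t\text{ is not good}].$$

### 4.2 Towards the Lower Bound

The hard instance is a staircase of $P$ plateaus separated by cliffs. Plateau $j$ is tilted in a hidden direction, its *key*. Finding the key reveals how to open a *lock* that blocks the way forward. The tilt and its noise are switched on and off together inside the cliffs, where large curvature is allowed.

Because the noise is a gradient field, its tangential components cannot change abruptly across a thin, wide cliff. We therefore narrow the valley at each cliff until its width matches the cliff's thickness. The main work is to show that the forces from the cliffs, the valley walls and the locks never cancel where the curvature is large.

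**Units.** Let $g$ attain $\Lambda$. We measure slopes in units of $\epsilon$ and lengths in units of
$$R=\frac{\sigma}{\ell(g)}+\frac{\epsilon}{\ell(0)}+\int_\epsilon^g\frac{du}{\ell(u)}.$$
Put $\gamma=g/\epsilon\in[1,\nu]$, $\lambda(u)=R\ell(\epsilon u)/\epsilon$ and $r=\nu/\lambda(\gamma)$. Let $\tilde\lambda(u)=\lambda(0)$ for $u<1$ and $\tilde\lambda(u)=\lambda(u)$ for $u\ge1$. The choice of $R$ gives $r+\int_0^\gamma du/\tilde\lambda(u)=1$. Hence
$$r<1,\qquad \tilde\lambda(u)\ge\max\{1,u\}\quad\text{for }0\le u\le\gamma.\tag2$$

**The slope profile.** Let $\theta=\gamma$ on $(-\infty,r]$ and $\theta=0$ on $[1,\infty)$. In between, let $\theta$ be the inverse of $u\mapsto r+\int_u^\gamma dv/\tilde\lambda(v)$. It is continuous and nonincreasing. With $B(t)=\int_t^\infty\theta$, we have
$$\operatorname{Lip}\theta(t)\le\tilde\lambda(\theta(t)),\qquad B(0)=\gamma r+\int_0^\gamma\frac{u\,du}{\tilde\lambda(u)}=\frac{\Lambda+\epsilon^2/(2\ell(0))}{\epsilon R}\ge\frac12.\tag3$$

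**Auxiliary functions.**

- $\Gamma$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\phi\ge0$ is a fixed smooth nondecreasing function whose derivative has compact support and equals $1$ on $[-1,17]$.
- $\mu(p,p')=\min\{p,p'\}-\frac14(1-|p-p'|)_+^2$ is a smoothed minimum. Its gradient is Lipschitz, and its partial derivatives are nonnegative and sum to $1$.
- $\omega(t)=\theta(\operatorname{dist}(t,[1,13]))$ and $S(t)=\int_{-\infty}^t\omega$. Thus $\omega=\gamma$ on $[1,13]$ and $\omega=0$ outside $(0,14)$.
- The valley width $\tau$ is even and $12$-periodic, with $\tau(0)=0$ and $\tau'(b)=\min\{b/r,1,(5-b)_+\}$ on $[0,6]$. Thus $\tau\le5$ everywhere, $\tau\ge4$ on $[5,7]$, and $\tau(b)\ge\min\{b-r/2,1\}$ on $[0,6]$.

**Variables.** A point is $z=(b,a,x_1,\dots,x_P)\in\mathbb R\times(\mathbb R^q)^{P+1}$, and the initial point is $z=0$. In this construction $x_j$ denotes a block of coordinates. The hidden vectors $v_j,w_j$, $j\in[P]$, are independent and uniform on $\{\pm q^{-1/2}\}^q$. *Stage $j$* is the set where $12(j-1)\le b<12j$. Put $b_j=12j-6$, $s=\|a\|$ and $\tau=\tau(b)$. Define
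$$A(b,a)=a\,\Gamma\Big(\frac{2\tau}{\sqrt{s^2+r^2}}-1\Big),\qquad A_j=A\cdot\mathbf 1[\text{stage }j],\qquad k_j=\langle v_j,A_j\rangle,$$
$$y_j=\langle w_j,x_j\rangle-\tfrac12\sqrt{1+\|x_j\|^2},\qquad \chi_j=\Gamma(y_j)+\Gamma(y_{j+1})+\Gamma(y_{j-1})\Gamma(k_j-1),$$
with $y_0=1$ and $y_{P+1}=0$. The field $A$ vanishes near the stage boundaries, so the indicator creates no singularity. For $j\in[P]$, we have $\frac12\le\|\nabla y_j\|\le\frac32$ and $\|\nabla^2y_j\|\le\frac12$.

**The objective.** Let $H=U+\eta V$, where $\eta\in(0,\frac12]$ is a universal constant fixed in Appendix C.4, and
$$U=-\int_0^b\big(1+4\theta(\tau(t))\big)dt+B(\tau-s)+B(\tau+s)+8\sum_{j=1}^PS\big(\mu(b-b_j,17-y_j)\big)+8B(1+b_{P+1}-b),$$
$$V=\sum_{j=1}^P\Big(\tfrac14\sqrt{1+\|x_j\|^2}-k_j-\phi(y_j)\chi_j\Big).$$
In order, the parts of $U$ are the staircase, the two valley terms, the locks and a final wall.

**The samples.** Fix $\bar\nu\in[1,\nu]$. A sample is $\Xi=(\xi_1,\dots,\xi_P)$ with $\xi_j\in\{\pm q^{-1/2}\}^q$. Given the hidden vectors, all its coordinates are independent and $\mathbb E\xi_j=v_j/\bar\nu$. Set
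$$h(z,\Xi)=H(z)-\eta\sum_{j=1}^P\langle\bar\nu\xi_j-v_j,A_j(b,a)\rangle,$$
so that $\mathbb Eh=H$.

**Lemma 4.4.** For all $z$ and $\Xi$,
$$\operatorname{Lip}\nabla h(z,\Xi)\le C\lambda(\|\nabla H(z)\|),\qquad\|\nabla h(z,\Xi)-\nabla H(z)\|\le C\bar\nu.$$
Moreover, $H(0)-\inf H\le CP\,B(0)$.

**Lemma 4.5.** If $\|\nabla H(z)\|<\eta/16$, then $y_P>17$.

**Lemma 4.6.** Let $q\ge C\ln(2P\bar\nu)$. Any algorithm making fewer than $P\bar\nu^2/400$ calls to $h$ outputs a point with $y_P>0$ with probability at most $1/3$. The probability includes the choice of the hidden vectors.

## 5 Conclusion

The complexity of variance reduction under generalized smoothness is the cost of one accurate gradient estimate, multiplied by the number of times the landscape can make that estimate obsolete. Up to linear growth, steep regions do not increase this number. Beyond linear growth they can, and $\Lambda$ measures by how much.

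Some questions remain. Our bounds do not match when $\ell(0)\ll\epsilon^2/\Lambda$. We have not determined which logarithms are necessary without sampled losses, or the optimal dependence on $\sigma_1$. Algorithm 2 adapts to $\ell$ but still needs $\Delta$ and $\sigma$.

# Supplementary Materials

## A Missing Proofs in Section 2

**Proof of Lemma 2.2.** (a) Write the integrand as $\frac{v^2}{\ell(v)}\cdot\frac1v$ and use monotonicity of the first factor.

(b) For $u\le\sigma$ this is the definition. For $u>\sigma$, the same monotonicity gives
$$I(u)+\frac{\sigma u}{\ell(u)}\ge I(\sigma)+\frac{\sigma^2}{\ell(\sigma)}\Big(\ln\frac u\sigma+\frac\sigma u\Big)\ge I(\sigma)+\frac{\sigma^2}{\ell(\sigma)}\ge\Lambda.$$

(c) For $g\in[\epsilon,\sigma]$, we have $\sigma g/\ell(g)\ge g^2/\ell(g)\ge\epsilon^2/\ell(\epsilon)$. Clearly $\Lambda'\le\Lambda$. If $g$ attains $\Lambda'$, then (a) gives $I(g)\le\Lambda'\ln\nu$.

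(d) For $g\ge\epsilon$, the minimized expression only increases. For $g\in[\epsilon/k,\epsilon]$, it is at least $\sigma\epsilon/(k\ell(\epsilon))\ge\Lambda/k$. ∎

## B Proofs of the Main Theorems

### B.1 Proof of Theorem 3.1

By Chebyshev's inequality, the final average in phase $k$ has error above $\epsilon$ with probability at most $2^{-k}/C_0$. Hence the probability of ever returning a point with gradient norm above $5\epsilon$ is at most $2/C_0$.

Let $k_0$ be the first phase with $D\le\Lambda/128$, so that $2^{k_0}=O(1+\Delta/\Lambda)$. For $k\ge k_0$, summing Lemma 4.3 gives
$$\frac1T\sum_{t=1}^T\Pr[x_t\text{ is not good}]\le\frac{60Z\Delta}{DT}+\frac{2880}{C_0}<0.05.$$
Such a phase returns with probability at least $0.95\cdot0.8-1/C_0>3/4$.

Since $2^i\le2\nu$, we have $n_i\le2C_0\nu^22^{-i}$. One round therefore costs at most $\sum_i5n_i(1+i)/Z=O(\nu^2/Z)$ calls in expectation, and phase $k$ costs $O(2^k\nu^2)$. The phases are independent, so the expected total is
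$$O(\nu^2)\Big(\sum_{k\le k_0}2^k+\sum_{k>k_0}2^k4^{-(k-k_0)}\Big)=O(2^{k_0}\nu^2).\qquad∎$$

### B.2 Proof of Theorem 3.2

Put $\kappa_1=32/\eta$ and $f(z,\Xi)=\kappa_1\kappa_2\epsilon R\,h(z/(\kappa_2R),\Xi)$. At corresponding points, $\nabla F=\kappa_1\epsilon\nabla H$. By Lemma 4.4, for a large enough universal $\kappa_2$,
$$\operatorname{Lip}\nabla f\le\frac{C\kappa_1}{\kappa_2}\,\ell(\epsilon\|\nabla H\|)\le\ell(\|\nabla F\|).$$
The sample space is finite, so Assumption 3A holds.

Take $\bar\nu=\max\{1,c\nu\}$ with $c$ small. If $\bar\nu=1$, then $\xi_j=v_j$ and there is no noise. Otherwise the noise is at most $C\kappa_1\epsilon\bar\nu\le\sigma$. So Assumption 4A holds.

By Lemma 4.4 and (3), the gap is at most $C_1P(\Lambda+\epsilon^2/\ell(0))$ for a universal $C_1$. Choose
$$P=\left\lfloor\frac{\Delta}{C_1(\Lambda+\epsilon^2/\ell(0))}\right\rfloor.$$
If $P\ge1$, Lemma 4.5 shows that every $\epsilon$-stationary point has $y_P>17$. Lemma 4.6 then gives $Q_A\ge P\bar\nu^2/400$, which proves the claim.

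If $P=0$, it suffices to show $Q_A\ge c\nu^2$. On $\mathbb R$, take $f(x,\Xi)=\ell(0)x^2/2-\sigma\Xi x/2$, where $\Xi\in\{\pm1\}$ has mean $4/\nu$ or $-4/\nu$. Both instances satisfy the assumptions, with gap $2\epsilon^2/\ell(0)$ from the origin. Their $\epsilon$-stationary sets are disjoint. The two sample laws have Kullback–Leibler divergence $O(\nu^{-2})$, so by Pinsker's inequality $c\nu^2$ samples are needed to distinguish them. ∎

### B.3 Proofs of the Corollaries

For Corollary 3.3, run Algorithm 2 at accuracy $\epsilon/5$ and stop it at four times the bound on its expected cost. Markov's inequality and Lemma 2.2(d) give the upper bound. Theorem 3.2 gives the lower bound.

For Corollary 3.4, note that
$$\frac1\Lambda\le\frac1{\Lambda'}\le\frac{L_0}{\sigma\epsilon}+\frac{L_1\max\{\epsilon^{\rho-1},\sigma^{\rho-1}\}}\sigma.\tag4$$
Under the stated hypothesis this gives $\epsilon^2\le2L_0\Lambda$, so Corollary 3.3 applies. It remains to evaluate $\Lambda$. We may assume $L_1>0$.

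If $\rho\le1$, then $u/\ell(u)$ is nondecreasing, so $\Lambda=\sigma\epsilon/\ell(\epsilon)$.

If $1<\rho<2$, the choices $g=\epsilon$ and $g=\sigma$ give
$$\Lambda\le\min\Big\{\frac{\sigma\epsilon}{L_0},\ \frac{3-\rho}{2-\rho}\,\frac{\sigma^{2-\rho}}{L_1}\Big\},$$
which matches (4).

If $\rho=2$, put $u_0=\sqrt{L_0/L_1}\ge\epsilon$. The same two choices give $\Lambda\le C\min\{\sigma\epsilon/L_0,\ \ln(e+\sigma/u_0)/L_1\}$. Conversely, for $g\le u_0$ we have $\sigma g/\ell(g)\ge\sigma\epsilon/(2L_0)$. For $u_0\le g\le\sigma$,
$$I(g)+\frac{\sigma g}{\ell(g)}\ge\frac{\ln(g/u_0)+\sigma/g}{2L_1}\ge\frac{1+\ln(\sigma/u_0)}{2L_1}.\qquad∎$$

### B.4 Proof of Theorem 3.5

Let $n=\lceil C(1+\sigma_1^2)\nu^2\rceil$ and $E=\lceil96\Delta/\Lambda'\rceil+1$. Let $K$ be the least odd integer above $\ln(E/\delta)$. The method runs at most $E$ epochs.

In each epoch, start $K$ estimators from separate batches of size $n$. Update them along a common path as in Algorithm 1, each with its own fresh sample. Let $m$ be the estimator whose median distance to the $K$ estimators is smallest (cf. Hsu and Sabato, 2016). If a majority have error at most $\zeta$, this median is at most $2\zeta$. Two majorities intersect, so $m$ then has error at most $3\zeta$.

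An epoch has at most $n$ steps of the form $x\leftarrow x-\alpha m/\|m\|^2$:

- If $\|m\|\le2\epsilon$, return the current point.
- If $\|m\|\ge2\sigma$, use $\alpha=\Lambda'/32$ and end the epoch.
- Otherwise use $\alpha=\Lambda'/(32n)$.

Let $u_0$ be the gradient norm at the start of the epoch. Put $\zeta=u_0/12$ if $u_0>3\sigma$, and $\zeta=\epsilon/12$ otherwise. Say that the epoch *fails* when a majority of the errors $e^1,\dots,e^K$ exceed $\zeta$ in norm.

Before failure, Lemma 4.1 applies to every step. If $u_0>3\sigma$, then $\|m\|>2\sigma$ and the epoch consists of one long step. At any long step, $u\ge\sigma$, so $u^2/\ell(u)\ge\Lambda'$. At a short step, $\epsilon\le u\le4\sigma$, so $\ell(u)/u\le4\sigma/\Lambda'$ and $u^2/\ell(u)\ge\Lambda'/(4\nu)\ge\Lambda'/n$. A short step adds conditional variance at most $\sigma^2/n^2$ to each estimator.

For $C$ large, the initial variance plus $n\cdot\sigma^2/n^2$ is at most $\zeta^2/100$. Consider $\Pi=\prod_{k=1}^K(1+100\|e^k\|^2/\zeta^2)$. The $K$ increments are conditionally independent and centered. So each short step multiplies the conditional mean of $\Pi$ by at most $(1+100\sigma^2/(n\zeta)^2)^K$, and the stopped process has mean at most $\exp(K)$. Failure forces $\Pi\ge10^K$, so it has probability at most $\exp(-K)\le\delta/E$.

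An epoch that does not fail either returns a $3\epsilon$-stationary point or lowers $F$ by $\Lambda'/96$. The latter cannot happen $E$ times. The total cost is at most $3nKE$. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Lemma 4.1

Since $\|m\|\ge3u/4$, the step has length at most $4\alpha/(3u)$. Consider an initial part of the segment on which $\|\nabla F\|\le2u$. There, Assumption 3B makes $y\mapsto\nabla f(y,\cdot)$ a $4\ell(u)$-Lipschitz map into $L^2$. By Jensen's inequality, $\nabla F$ is also $4\ell(u)$-Lipschitz there. Both therefore change by at most
$$\frac{16\alpha\ell(u)}{3u}\le\frac u6.$$
So $\|\nabla F\|$ never reaches $2u$, and these bounds hold on the whole segment. This proves the third claim.

On the segment, $\|\nabla F-m\|\le5u/12\le\frac59\|m\|$, so $\langle\nabla F,m\rangle\ge\frac49\|m\|^2$. Integrating gives the first claim. Finally, $I$ increases by at most $\frac{16\alpha\ell(u)}{3u}\cdot\frac{7u/6}{\ell(u)}\le7\alpha$. ∎

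### C.2 Proof of Lemma 4.2

The error $m-\nabla F$ is a martingale. Stop it when its norm first exceeds $\epsilon/4$ or the routine ends. Every step taken before then starts at a gradient norm $u\ge7\epsilon/4$.

We show by induction that Lemma 4.1 applies to these steps with $\alpha=D/n_0$. If it applied to the earlier steps, then $I(u)\le\Lambda/4+7D\le\Lambda/2$. Lemma 2.2(b) gives $\ell(u)/u\le2\sigma/\Lambda$. Hence $u^2/\ell(u)\ge\Lambda/(2\nu)\ge32\alpha$, as required.

Each increment then has conditional root mean square at most $12\alpha\sigma/\Lambda\le\sigma/n_0$. The stopped error has second moment at most $2\sigma^2/n_0$, so it exceeds $\epsilon/4$ with probability at most $32/C_0$.

Outside that event, the routine either returns early at gradient norm at most $9\epsilon/4$, or completes $n_0$ steps that each lower $F$ by $\alpha/3$. ∎

### C.3 Proof of Lemma 4.3

A level-$i$ proposal always satisfies $\|z-x_t\|\le4D_i/(2^i\epsilon)$. Write the noise in $f(z,\Xi)-f(x_t,\Xi)$ as a line integral of the gradient noise. By Minkowski's inequality, its variance is at most $\sigma^2\|z-x_t\|^2$. So the test average has variance at most $16D_i^2/(C_02^i)$.

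Suppose $F(z)-F(x_t)=\beta>0$. By Chebyshev's inequality, the expected increase is at most
$$\frac{\beta}{(\beta+D_i/6)^2}\cdot\frac{16D_i^2}{C_02^i}\le\frac{24D_i}{C_02^i}.$$
Averaging over $i$ bounds the expected positive part of $F(x_{t+1})-F(x_t)$ by $48D/(C_0Z)$. The same variance bound shows that a proposal with $F(z)\le F(x_t)-D_i/3$ is accepted with probability at least $1/2$.

Now let $x_t$ not be good, and put $u=\|\nabla F(x_t)\|$. We find a level $i$ that produces such a proposal with probability at least $0.1$.

If $I(u)\le\Lambda/4$, Lemma 4.2 shows that $i=0$ works.

Otherwise $u>\epsilon$. Take $i=\min\{\lceil\log_2(u/\epsilon)\rceil,J\}\ge1$, so that $u>2^{i-1}\epsilon$. If $u\le2^J\epsilon$, Lemma 2.2(a) gives $\Lambda/4\le i\,u^2/\ell(u)$. If $u>2^J\epsilon\ge\sigma$, then $\Lambda\le(1+\ln\nu)\sigma^2/\ell(\sigma)\le(1+J)u^2/\ell(u)$. In both cases, $D_i\le u^2/(32\ell(u))$.

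With probability at least $1-64/C_0$, we have $\|m-\nabla F(x_t)\|\le u/4$. Then $\|m\|\ge2^{i-2}\epsilon$, and Lemma 4.1 gives the required decrease.

The expected negative part of $F(x_{t+1})-F(x_t)$ is therefore at least
$$\frac{1+i}Z\cdot0.1\cdot\frac12\cdot\frac{D_i}3=\frac D{60Z}.\qquad∎$$

### C.4 Proof of Lemma 4.4

Write $\theta_0=\theta(\tau)$ and $\theta_\pm=\theta(\tau\pm s)$, so that $\theta_+\le\theta_0\le\theta_-$. For $j\le P$, put $\mu_j=\mu(b-b_j,17-y_j)$, $\omega_j=\omega(\mu_j)$ and $p_j=\partial_b\mu_j\in[0,1]$. For the final wall, put $\omega_{P+1}=\theta(1+b_{P+1}-b)$ and $p_{P+1}=1$. Let
$$M=\max\{\theta_-,\omega_1,\dots,\omega_{P+1}\}.$$
From the definition of $\mu$, for $j\le P$,
$$p_j>0\ \Longrightarrow\ b-b_j-\tfrac54\le\mu_j\le b-b_j.\tag5$$

**Step 1: the field $A$.** We have $\|A\|\le2\tau\le10$. Where the factor $\Gamma$ varies, $\tau$ is comparable to $\sqrt{s^2+r^2}$. Since $|\tau'|\le1$ and $\operatorname{Lip}\tau'\le1/r$, differentiation gives $\|\nabla A\|\le C$ and $\operatorname{Lip}\nabla A\le C/r$. At most one $A_j$ is nonzero near any point, so the noise bound follows.

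On the open set $\{\tau-s>r\}$, we have $A=a$. Off this set, $\theta_-=\gamma$. Since $\nu/r=\lambda(\gamma)$, it follows that everywhere
$$\nu\operatorname{Lip}\nabla A\le C\tilde\lambda(\theta_-).\tag6$$

Each summand of $V$ involves at most three consecutive blocks $x_j$. Near any point, at most one summand depends on $(b,a)$. Thus every block of $\nabla V$ has norm at most a universal constant. Fix $\eta\le\frac12$ so that every block of $\eta\nabla V$ has norm at most $1/20$. The same structure, with (2) and (6), gives $\operatorname{Lip}\nabla(h-U)\le C\tilde\lambda(M)$.

**Step 2: the curvature of $U$.** By (3), the staircase contributes at most $4\tilde\lambda(\theta_0)$.

The function $B(\tau-s)+B(\tau+s)$ is even in $s$. Its second derivatives in $(\tau,s)$ are at most $2\tilde\lambda(\theta_-)$ in absolute value. Its curvature in directions orthogonal to $a$ is $(\theta_--\theta_+)/s\le2\tilde\lambda(\theta_-)$, so there is no singularity at $a=0$.

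Composition with $\tau(b)$ adds at most $2\theta_-\operatorname{Lip}\tau'$. Within distance $r$ of $12\mathbb Z$, we have $\theta_-=\gamma$, and this term is at most $2\gamma/r\le2\tilde\lambda(\gamma)$. Elsewhere it is at most $2\theta_-\le2\tilde\lambda(\theta_-)$.

By (2) and (3), lock $j$ contributes at most $C\tilde\lambda(\omega_j)$, and so does the final wall with $j=P+1$. By (5), lock $j$ depends on $b$ only where $0\le b-b_j\le16$. So at most two locks depend on $b$ near any point. The others depend on distinct single blocks, and their curvatures combine by a maximum. Altogether,
$$\operatorname{Lip}\nabla h\le C\tilde\lambda(M).\tag7$$

**Step 3: large forces do not cancel.** Let $N$ be the largest norm of a block of $\nabla U$. Then $N\le\|\nabla H\|+1/20$. Put $W=8\sum_{j\le P+1}\omega_jp_j$. The blocks satisfy
$$\|\nabla_aU\|=\theta_--\theta_+,\qquad\nabla_{x_j}U=-8\omega_j(1-p_j)\nabla y_j,$$
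$$\partial_bU=-1-4\theta_0-\tau'(\theta_-+\theta_+)+W.$$
The first identity gives $\theta_-\le\theta_0+N$. The second gives $8\omega_j(1-p_j)\le2N$. The third then gives
$$1+2\theta_0-2N\le W\le1+6\theta_0+2N,\qquad8\omega_j\le1+6\theta_0+4N.\tag8$$

We claim that
$$\theta_0>0\ \Longrightarrow\ N\ge\tfrac14\max\{1,\theta_0\}.\tag9$$
If $W=0$, this follows from (8). Otherwise $\omega_jp_j>0$ for some $j$. Since $\theta_0>0$, the point $b$ is within $3/2$ of $12\mathbb Z$, so $b-b_j\in[4.5,7.5]+12\mathbb Z$.

For $j\le P$, (5) and $\mu_j\in(0,14)$ force $b-b_j\in[4.5,7.5]$, and hence $\mu_j\in[1,13]$. For $j=P+1$, we get $b-b_j\ge4.5$. In both cases $\omega_j=\gamma$. Now (8) gives $8\gamma\le7\gamma+4N$, which proves (9).

It follows that $\theta_0\le4N$, $\theta_-\le5N$ and $\omega_j\le\frac18+\frac72N$. Therefore $M\le\frac12+5\|\nabla H\|$. If $M<1$, then $\tilde\lambda(M)=\lambda(0)$. If $M\ge1$, then $M\le10\|\nabla H\|$. In both cases $\tilde\lambda(M)\le100\lambda(\|\nabla H\|)$, and (7) gives the smoothness bound.

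**Step 4: the gap.** We have $H(0)=2B(0)+\eta P/4$ and $V\ge-CP$. Every part of $U$ except the staircase is nonnegative, and the staircase is nonnegative for $b\le0$.

Over one period, $\int\theta(\tau)\le2(\gamma r/2+B(0))\le3B(0)$. So for $b\le12(P+1)$, the staircase is at least $-12(P+1)(1+B(0))$. For larger $b$, the staircase and the final wall together have slope at least $8\gamma-1-4\gamma>0$. Since $B(0)\ge\frac12$, the gap is at most $CP\,B(0)$. ∎

### C.5 Proof of Lemma 4.5

Suppose $\|\nabla H\|<\eta/16$. Then $N<1/10$, so Step 3 of C.4 gives
$$\theta_0=0,\qquad\theta_-<\gamma,\qquad W>0,\qquad\omega_j<\gamma\ \text{ for all }j.\tag{10}$$
In particular, $A=a$ near $z$.

**Every lock is open or closed.** Every term of $H$ that involves $y_j$ is nonincreasing in $y_j$. Hence
$$\nabla_{x_j}H=-\pi_j\nabla y_j+\frac\eta4\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad\pi_j\ge\eta\phi'(y_j)\chi_j\ge0.$$

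If $y_j\le-1$, then $\|x_j\|\ge1/3$ and
$$\langle\nabla y_j,x_j\rangle=y_j+\frac1{2\sqrt{1+\|x_j\|^2}}<0.$$
The radial component of $\nabla_{x_j}H$ would then exceed $\eta/16$. So $y_j>-1$.

If $\chi_j\ge1$ and $y_j\le17$, then $\pi_j\ge\eta$, and the block has norm at least $\eta/2-\eta/4$. This is also impossible. Hence
$$\chi_j\ge1\ \Longrightarrow\ y_j>17.\tag{11}$$
Since $\chi_j\ge\Gamma(y_j)$, each lock is either *closed* ($y_j<1$) or *open* ($y_j>17$). Since $\chi_j\ge\Gamma(y_{j+1})$, the open locks form an initial segment of $[P]$.

**No lock is closed.** Suppose $j$ is the first closed lock. An open lock $i$ has $\omega_i=0$. For a closed lock $i$,
$$S\big(\mu(b-b_i,17-y_i)\big)=S(b-b_i).\tag{12}$$
Indeed, the two arguments agree when $b-b_i\le15$, and otherwise both exceed $14$.

So a closed lock has $\omega_i=\gamma$ for $b\in[b_i+1,b_{i+1}+1]$, and the final wall has $\omega_{P+1}=\gamma$ for $b\ge b_{P+1}+1$. These intervals cover $[b_j+1,\infty)$, so (10) forces $b<b_j+1$. The condition $W>0$ forces $b>b_j$.

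Thus $z$ lies in stage $j$ and $\tau\ge4$. Moreover,
$$\nabla_aH=(\theta_--\theta_+)\frac as-\beta v_j\quad\text{for some }\beta\ge\eta,$$
where the first term is zero if $a=0$. This vector has norm below $\beta/16$. Hence $\theta_->0$ and $\langle v_j,a/s\rangle>0.99$.

The first fact gives $s>\tau-1\ge3$, so $k_j>2$. Since $\Gamma(y_{j-1})=1$, we get $\chi_j\ge1$. By (11), lock $j$ is open, a contradiction. ∎

### C.6 Proof of Lemma 4.6

Fix the algorithm's random seed. Let $Q<P\bar\nu^2/400$ bound the number of calls, and treat the output as one more query. A query *hits lock $j$* if $y_j>0$, and *hits key $j$* if $k_j>1$. Every query hits lock $0$, and none hits lock $P+1$.

A query *exposes lock $j$* if it hits lock $j+1$, or if it hits both key $j$ and lock $j-1$.

**A lock is exposed strictly before it is first hit.** If a query neither hits nor exposes lock $j$, then $\Gamma(y_j)$ and $\chi_j$ vanish there, together with their gradients. By (12), its answer is unchanged when $y_j$ is replaced by the constant $-\frac12$.

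The run with this replacement is independent of $w_j$. It makes the same queries as the true run, up to and including the first query that hits or exposes lock $j$. A hit requires $\langle w_j,x_j\rangle>\|x_j\|/2$. By Hoeffding's inequality, the claim fails for a given $j$ with probability at most $(Q+1)e^{-q/8}$.

**Key $j$ is hit only after more than $n=\lfloor\bar\nu^2/400\rfloor$ calls in stage $j$.** Condition on everything except $v_j$ and the $j$-th components of the samples. List these components as $\xi^1,\xi^2,\dots$ in order of first use in stage $j$. Given $v_j$, they are independent and identically distributed.

In $h$, the terms linear in $v_j$ cancel. So $v_j$ enters directly only through $\Gamma(k_j-1)$, which vanishes with its gradient unless key $j$ is hit.

Replace this factor by zero, and halt the run just before answering its $(n+1)$-st call in stage $j$. The queries of this modified run are functions of $\xi^1,\dots,\xi^n$. Let $\mathcal E$ be the event that one of them has $\langle v_j,A_j\rangle>1$. If the claim fails for $j$, then $\mathcal E$ occurs.

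Let $\Pr_0$ be the law under which $\xi^1,\dots,\xi^n$ are uniform and independent of $v_j$. Since $\|A_j\|\le10$, Hoeffding's inequality gives $\Pr_0[\mathcal E]\le(Q+1)e^{-q/200}$. The likelihood ratio of the true law is a product of $nq$ factors $1\pm1/\bar\nu$. Under $\Pr_0$ its second moment is
$$(1+\bar\nu^{-2})^{nq}\le e^{q/400}.$$
By the Cauchy–Schwarz inequality, $\Pr[\mathcal E]\le\sqrt{Q+1}\,e^{-q/800}$.

**Combining the claims.** For $q\ge C\ln(2P\bar\nu)$, both claims hold for every $j$ with probability at least $2/3$. Work on this event, and suppose that the output hits lock $P$.

Fix $j\in[P]$, and consider the first query that hits some lock $i\ge j$. An earlier query exposed lock $i$ without hitting any lock numbered $j$ or higher. That is possible only if $i=j$ and the earlier query hit key $j$.

So every key is hit, and every stage receives at least $n+1$ calls. The stages are disjoint, so $Q\ge P(n+1)>P\bar\nu^2/400$, a contradiction. ∎
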